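# Planar exceptional sets and the complexity of quasi-$P_*^M$-complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhao and Yuan proved that a strictly feasible complementarity problem with a continuous quasi-$P_*^M$-map has a solution. We study the cost of computing one. The exceptional set of such a map, taken with respect to any separable strictly convex function, is shown to project injectively into a plane. Locally it can be any compact plane set. An area estimate then replaces the decreasing parameter of interior-point methods and gives an algorithmic alternative theorem. If an affine map is quasi-$P_*^M$ with constant $\tau$ on the nonnegative orthant, feasibility implies solvability, and for rational data an exact solution is found in time polynomial in the input length and $\tau$. The matrix need not be a $P_0$-matrix. For a strictly feasible nonlinear problem with given size and smoothness bounds, the cost of an $\varepsilon$-solution is polynomial in $n$, $\tau$ and $\log(1/\varepsilon)$ under a scaled Lipschitz condition, and polynomial in $n$, $\tau$ and $1/\varepsilon$ if the Jacobian is Lipschitz.

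*Keywords:* Complementarity problem; Exceptional family; Quasi-$P_*^M$-maps; Central path; Polynomial complexity

## 1. Introduction

Let $f$ be a continuous map from the nonnegative orthant $\mathbb R^n_+$ into $\mathbb R^n$. The complementarity problem asks for a vector $x$ with

$$x\ge 0,\qquad f(x)\ge 0,\qquad x^{\mathrm T}f(x)=0. \tag{1}$$

The problem is *feasible* if $f(u)\ge0$ for some $u\ge 0$, *strictly feasible* if $f(u)>0$ for some $u\ge0$, and *linear* if $f(x)=Mx+q$. It covers the optimality conditions of mathematical programming and many equilibrium models.

Quasi-monotone maps and $P_*$-maps are two well-studied generalizations of monotone maps. Zhao and Yuan [20] joined them in one class. They call $f$ a *quasi-$P_*^M$-map* with constant $\tau\ge0$ if, for all distinct $x,y$,

$$f(y)^{\mathrm T}(x-y)-\tau\max_{i}(x_i-y_i)(f_i(x)-f_i(y))>0\ \Longrightarrow\ f(x)^{\mathrm T}(x-y)\ge0 . \tag{2}$$

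Building on Smith [17] and Isac et al. [7], they showed that (1) has a solution or an exceptional family, and that (2) and strict feasibility exclude the second possibility. Zhao and Isac [19] treated the slightly wider class of quasi-$P_*$-maps. These proofs give no bound on the work needed to find a solution, and we know of no such bound for either class.

Each of the two parent classes has its own algorithms. Kojima et al. [11] solved linear problems with a $P_*(\kappa)$-matrix in time polynomial in $\kappa$ and the input length. The $P_*$-matrices are the sufficient matrices of Cottle et al. [4], by a theorem of Väliaho [18]. Recently Ma et al. [12] reduced the dependence on $\kappa$ to a square root, and E.-Nagy and Végh [5] replaced $\kappa$ by its best value under diagonal scaling. Nonlinear $P_*$-problems were treated under smoothness conditions in Refs. [8,15]. These analyses all stay within the class $P_0$ of matrices with nonnegative principal minors, where the Newton matrix is nonsingular. On the quasi-monotone side, the ellipsoid method of Anagnostides et al. [2] solves Lipschitz variational inequalities on compact convex sets that have a Minty solution, that is, a point $x^*$ with $f(x)^{\mathrm T}(x-x^*)\ge0$ for all $x$.

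Neither approach covers (2). A Minty solution may fail to exist even for a $P$-matrix, as $f(x)=(x_1-3x_2,\ x_2)$ shows. Moreover, under (2) the Newton matrix can be singular and the central path can turn back (Example 4.1). The "path" can even contain a two-dimensional piece (Proposition 2.1).

The first aim of this paper is to find the structure that remains. We show that an exceptional point is determined by two numbers: its multiplier, and the value of the convex function that defines it. A quantitative form of this fact bounds the number of well-separated points near the central path by the area of a rectangle. One can therefore afford to explore the whole connected set, without making progress in any parameter. This gives an alternative theorem with an operation count (Theorem 3.1).

The second aim is to apply this theorem to (1), assuming (2) only on $\mathbb R^n_+$. Every feasible linear problem in the class is solvable (Theorem 4.2). For rational data it can be solved exactly in time polynomial in the input length and $\tau$ (Theorem 4.3). This extends the polynomiality theorem of Ref. [11] to a class of pairs $(M,q)$ that reaches outside $P_0$. For strictly feasible nonlinear problems with given size and smoothness bounds, the cost is polynomial in $\log(1/\varepsilon)$ under a scaled Lipschitz condition, and in $1/\varepsilon$ for a Lipschitz Jacobian (Theorem 4.1). The dependence is on $\tau$ and not on $\log\tau$, and for sufficient matrices the methods of Refs. [11,12] are faster.

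Section 2 proves the planarity theorem and its sharpness. Section 3 contains the algorithm and the alternative theorem. Section 4 treats nonlinear and linear problems, and Section 5 lists the conclusions.

## 2. Planarity of the exceptional set

We write $\|\cdot\|$ for the Euclidean norm, $e$ for the vector of ones, $\nabla f$ for the Jacobian, $X=\operatorname{diag}(x)$ and $[t]_+=\max\{t,0\}$. Quotients, powers and logarithms of vectors are componentwise. Put

$$P(x,y)=\sum_{i=1}^n\big[(x_i-y_i)(f_i(x)-f_i(y))\big]_+ .$$

**Definition 2.1** (Ref. [19], restricted to the orthant). The map $f$ is a *quasi-$P_*$-map with constant $\tau\ge0$* if, for all $x,y\in\mathbb R^n_+$,

$$f(x)^{\mathrm T}(y-x)>0\ \Longrightarrow\ f(y)^{\mathrm T}(x-y)\le\tau P(x,y). \tag{3}$$

**Remark 2.1.** The maximum in (2) is at most $P(x,y)$, so (2) implies (3) with the same $\tau$. All our positive results are proved under (3). The case $\tau=0$ is quasi-monotonicity. The $P_*$-maps are those with $(x-y)^{\mathrm T}(f(x)-f(y))+\tau P(x,y)\ge0$.

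We use (3) in two ways. At least one of the numbers $f(x)^{\mathrm T}(y-x)$ and $f(y)^{\mathrm T}(x-y)$ is at most $\tau P(x,y)$. If both are positive, then both are at most $\tau P(x,y)$.

For $\tau=0$, the next lemma is a known first-order condition for quasi-monotonicity [9].

**Lemma 2.1.** *Let $f$ satisfy (3) and be differentiable at $x>0$, with $f(x)\neq0$ and $J=\nabla f(x)$. Then*

$$v^{\mathrm T}Jv+\tau\sum_i[v_i(Jv)_i]_+\ge0\qquad\text{whenever } f(x)^{\mathrm T}v=0. \tag{4}$$

**Proof.** For small $t>0$ let $y=x+tv+t^3f(x)$. Then $f(x)^{\mathrm T}(y-x)=t^3\|f(x)\|^2>0$, while

$$f(y)^{\mathrm T}(x-y)=-t^2v^{\mathrm T}Jv+o(t^2),\qquad P(x,y)=t^2\sum_i[v_i(Jv)_i]_++o(t^2).$$

Apply (3), divide by $t^2$ and let $t\to0$. □

**Definition 2.2.** Let $\Phi(x)=\sum_i\phi_i(x_i)$, where each $\phi_i$ is continuous and strictly convex on $[0,\infty)$ or on $(0,\infty)$, and equals $+\infty$ elsewhere. The *exceptional set* of $f$ with respect to $\Phi$ is

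$$E(\Phi)=\{(x,\mu):\ \mu>0,\ -f(x)\in\mu\,\partial\Phi(x)\}.$$

Two cases matter here. First let $\Phi(x)=\frac12\big(\beta x^{\mathrm T}x+(1-\beta)d^{\mathrm T}x\big)$ on $\mathbb R^n_+$, with $0<\beta\le1$. Membership in $E(\Phi)$ is then conditions (25) and (26) of Ref. [20], so an exceptional family is a family in $E(\Phi)$ with $\|x\|\to\infty$. Second, for $d>0$ let

$$\Phi(x)=d^{\mathrm T}x-\sum_i\log x_i . \tag{5}$$

This is a barrier version of the case $\beta=0$. Now $E(\Phi)$ is given by $x>0$ and $X(f(x)+\mu d)=\mu e$, the equation of an infeasible central path (compare Ref. [10]).

**Theorem 2.1.** *If $f$ satisfies (3), then the map $(x,\mu)\mapsto(\mu,\Phi(x))$ is injective on $E(\Phi)$. In particular, every compact subset of $E(\Phi)$ is homeomorphic to a subset of the plane.*

**Proof.** Suppose that $(x,\mu),(y,\mu)\in E(\Phi)$, $\Phi(x)=\Phi(y)$ and $x\ne y$. By strict convexity,

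$$f(x)^{\mathrm T}(y-x)>\mu(\Phi(x)-\Phi(y))=0,$$

and likewise $f(y)^{\mathrm T}(x-y)>0$. Each $\partial\phi_i$ is monotone and the two multipliers agree, so $P(x,y)=0$. This contradicts (3). □

**Remark 2.2.** The same argument shows that $\mu$ alone determines $x$ for a $P_*$-map, and that $\Phi(x)$ alone determines $x$ for a quasi-monotone map. The two parent classes thus correspond to the two coordinate axes. Injective projections into a plane play a comparable role in dynamical systems [13].

No further restriction holds locally.

**Proposition 2.1.** *Let $n=2$, let $\Phi$ be $C^\infty$ near a point $z>0$ with $\nabla\Phi(z)>0$, and let $Z\subset\mathbb R^2$ be compact. There are a strictly feasible $C^\infty$ map $f$, satisfying (2) on all of $\mathbb R^2$ with $\tau=2$, and an open disc in which the points $x$ occurring in $E(\Phi)$ form a homothetic copy of $Z$.*

**Proof.** Put $w=\nabla\Phi(z)$, $w^\perp=(-w_2,w_1)$, $c=(w_1,2w_2)$ and $\rho=1/(4\|c\|)$. Shrink $Z$ into the disc $\|\xi\|<\rho$. Choose smooth functions $\chi,\psi$ that vanish for $\|\xi\|\ge2\rho$ and such that, in the smaller disc, $\chi=1$ and the zero set of $\psi$ is $Z$. For large $\lambda$ set $\xi=\lambda(x-z)$, $m=1-c^{\mathrm T}\xi$ and

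$$f(x)=-mw+g(x),\qquad g(x)=-m\chi(\xi)(\nabla\Phi(x)-w)+\lambda^{-1}\psi(\xi)w^\perp .$$

Uniformly in $x$, we have $g=O(1/\lambda)$ and $\nabla g=O(1)$. Also $m\in[\frac12,\frac32]$ when $\|\xi\|\le2\rho$, and $f(te)>0$ for large $t$. On the disc $\|\xi\|<\rho$ we have $f=-m\nabla\Phi+\lambda^{-1}\psi w^\perp$. This is a negative multiple of $\nabla\Phi$ exactly when $\xi\in Z$.

It remains to check (2). Let $v=y-x\neq0$, $s=\lambda c^{\mathrm T}v$ and $\Delta=g(y)-g(x)$. The products in (2) are $p_i=p_i^0+v_i\Delta_i$, where $p_i^0=sw_iv_i$. Since $p_1^0+2p_2^0=s^2/\lambda\ge0$, we have $\max p_i^0\ge N/2$, where $N=\max|p_i^0|$.

*Case 1:* $\|\Delta\|\le|s|\min_i w_i/10$. Then $|p_i-p_i^0|\le N/10$, so

$$p_1+p_2+2\max p_i=3\max p_i+\min p_i\ge1.2N-1.1N\ge0 .$$

This inequality implies (2).

*Case 2:* $\|\Delta\|>|s|\min_i w_i/10$. Then one of the two points has $\|\xi\|\le2\rho$, and $s=O(\min\{1/\lambda,\|v\|\})$. Hence $c^{\mathrm T}v=O(\|v\|/\lambda)$. As $c$ and $w$ are linearly independent, $|w^{\mathrm T}v|\ge\gamma\|v\|$ for large $\lambda$, with $\gamma>0$ independent of $\lambda$.

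Both $f(x)$ and $f(y)$ equal $-m_0w+O(1/\lambda)$ for some $m_0\ge\frac12$. So $f(x)^{\mathrm T}v$ and $f(y)^{\mathrm T}v$ have the same sign and modulus at least $\gamma\|v\|/4$, whereas $p_i=O(\|v\|/\lambda)$. Thus (2) holds for large $\lambda$. □

## 3. Algorithmic alternative theorem

From now on $\Phi$ is given by (5). For $x>0$ and $\mu>0$ define the residual

$$r(x,\mu)=X\big(f(x)/\mu+d\big)-e, \tag{6}$$

which vanishes exactly on $E(\Phi)$. Fix $d>0$, an accuracy $\varepsilon>0$ and a radius $R\ge n$. The following assumption holds throughout this section.

**Assumption 3.1.** The continuous map $f$ satisfies (3) and is differentiable for $x>0$. Besides $\tau$, numbers $G\ge\varepsilon$ and $\Theta\ge1$ are given with the following properties.

(a) $|f_i(x)|\le Gd_i$ for all $i$ on the box $\Omega=\{x\ge0:\ d_ix_i\le2R\text{ for all }i\}$.

(b) If $x>0$, $d^{\mathrm T}x\le R$, $\mu\ge\varepsilon/2$, $\|r(x,\mu)\|\le1$ and $\|h\|\le1/(2\Theta)$, then

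$$\big\|X\big(f(x+Xh)-f(x)-\nabla f(x)Xh\big)\big\|\le\Theta\|h\|\big(\|X\nabla f(x)Xh\|+\mu\|h\|\big). \tag{7}$$

For affine maps (b) holds with $\Theta=1$. Other cases are given in Theorem 4.1. We use the constants

$$K=\big\lceil\sqrt{1+\tau}\,\big\rceil,\qquad \delta=\frac{10^{-4}}{\Theta K},\qquad \eta=\frac{\delta}{10K}=1000\,\Theta\delta^2,\qquad \theta=\frac{\delta^2}{3R}. \tag{8}$$

Two positive vectors $x,x'$ are called *close* if $\|x'/x-e\|<\delta$ or $\|x/x'-e\|<\delta$. The first lemma is the quantitative form of Theorem 2.1.

**Lemma 3.1.** *If $\|r(x,\mu)\|\le\eta$, $\|r(x',\mu)\|\le\eta$ and $|\Phi(x)-\Phi(x')|\le\delta^2/10$, then $x$ and $x'$ are close.*

**Proof.** Let $w=e+r(x,\mu)$ and $w'=e+r(x',\mu)$, so that $f(x)=\mu(w/x-d)$ and $f(x')=\mu(w'/x'-d)$. With $t_i=x_i'/x_i$,

$$\frac{(x_i'-x_i)(f_i(x')-f_i(x))}{\mu}=w_i+w_i'-w_it_i-\frac{w_i'}{t_i}\le\big(\sqrt{w_i}-\sqrt{w_i'}\big)^2\le\tfrac12(w_i-w_i')^2 .$$

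Hence $P(x,x')\le2\mu\eta^2$. By Remark 2.1, after exchanging the points if necessary, $f(x)^{\mathrm T}(x'-x)\le2\tau\mu\eta^2$. Write $x'=x+Xh$ and $s=\|h\|$. Then

$$\frac{f(x)^{\mathrm T}(x'-x)}{\mu}=r(x,\mu)^{\mathrm T}h+\sum_i\big(h_i-\log(1+h_i)\big)-\big(\Phi(x')-\Phi(x)\big).$$

Since $t-\log(1+t)\ge t^2/(2+2|t|)$ for $t>-1$, we obtain

$$\frac{s^2}{2(1+s)}\le\eta s+\frac{\delta^2}{10}+2\tau\eta^2\le0.1\,\delta s+0.12\,\delta^2 .$$

If $s\ge\delta$, the left side is at least $0.4\,\delta s$ and the right side is at most $0.22\,\delta s$. Therefore $s<\delta$. □

For $x>0$ with $f(x)\ne0$ and for $\nu>0$, put

$$r=r(x,\nu),\qquad A=I+X\nabla f(x)X/\nu,\qquad g=Xf(x).$$

The Newton equation $r+Ah=0$ may have no solution. However, the usual estimate for $P_*$-matrices [11] survives on a hyperplane.

**Lemma 3.2.** *If $g^{\mathrm T}h=0$, then $\|h\|\le K\|Ah\|$.*

**Proof.** Let $k=Ah-h$. Inequality (4) with $v=Xh$ gives

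$$-h^{\mathrm T}k\le\tau\sum_i[h_ik_i]_+\le\tau\|h+k\|^2/4 .$$

Thus $\|h\|^2\le\|Ah\|^2-2h^{\mathrm T}k\le(1+\tau/2)\|Ah\|^2$. □

Consequently $\|r+Ah\|$ has exactly one minimizer on each hyperplane $g^{\mathrm T}h=t$, and this minimizer is an affine function of $t$. It is found from a bordered linear system, as in numerical continuation [1].

**Definition 3.1.** The *Newton line* at $(x,\nu)$ is the line formed by these minimizers. Write it as $\{h^0+sp:\ s\in\mathbb R\}$ with $h^0\perp p$ and $\frac12\le\|p\|\le1$. Cut the range $|s|\le10\delta$ into 40 closed intervals of length $\delta/2$, and on each of them take a point $h$ minimizing $\|r+Ah\|$. The vectors $x+Xh$ so obtained for which $\|h\|\le5\delta$ are the *candidates* at $(x,\nu)$.

These at most 40 candidates account for all nearby exceptional points.

**Lemma 3.3.** *Let $x>0$, $f(x)\ne0$, $d^{\mathrm T}x\le R$, $\nu\ge\varepsilon/2$ and $\|r(x,\nu)\|\le\delta$. Suppose that $\|h^*\|\le4\delta$ and $\|r(x+Xh^*,\nu)\|\le\delta^2$. Then some candidate $x+Xh$ at $(x,\nu)$ satisfies*

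$$\|h-h^*\|\le\delta,\qquad\|r(x+Xh,\nu)\|\le\eta/2 .$$

**Proof.** For $\|h\|\le5\delta$, expansion of (6) gives

$$\frac{r(x+Xh,\nu)}{e+h}=r+Ah+\omega(h), \tag{9}$$

where

$$\omega(h)=\frac1\nu X\big(f(x+Xh)-f(x)-\nabla f(x)Xh\big)-\frac{h^2}{e+h}.$$

By (7) and $\|Ah\|\le\|r+Ah\|+\delta$,

$$\|\omega(h)\|\le\Theta\|h\|\big(\|Ah\|+4\|h\|\big)\le\tfrac12\|r+Ah\|+105\,\Theta\delta^2 . \tag{10}$$

At $h^*$ the left side of (9) has norm at most $2\delta^2$. Hence $\|r+Ah^*\|\le214\,\Theta\delta^2$.

Let $\bar h$ be the point of the Newton line with $g^{\mathrm T}\bar h=g^{\mathrm T}h^*$. By the least squares property,

$$\|r+A\bar h\|^2+\|A(h^*-\bar h)\|^2=\|r+Ah^*\|^2 .$$

Lemma 3.2 gives $\|\bar h-h^*\|\le214K\Theta\delta^2\le\delta/2$. So $\|\bar h\|\le4.5\,\delta$, and $\bar h$ lies in one of the 40 pieces. The point $h$ chosen on that piece satisfies $\|h-\bar h\|\le\delta/2$ and $\|r+Ah\|\le214\,\Theta\delta^2$. Thus $\|h-h^*\|\le\delta$ and $\|h\|\le5\delta$. Finally, (9) and (10) give

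$$\|r(x+Xh,\nu)\|\le(1+5\delta)\,426\,\Theta\delta^2\le\eta/2 .\qquad\square$$

Let $\operatorname{dist}(x,x')=\|\log x-\log x'\|$. Define the levels

$$\mu_0=nG/\delta^2,\qquad\mu_j=\mu_0(1+\theta)^{-j},$$

and let $m$ be the first index with $\mu_m\le\varepsilon$. Then $m\ge1$ and $\mu_m\ge\varepsilon/2$.

**Algorithm 3.1.** Keep lists $S_0,\dots,S_m$. Initially $S_0=\{e/d\}$ and the other lists are empty. While some list has an unprocessed entry, do the following.

1. Select an unprocessed $x\in S_j$. If $f(x)=0$, or $j=m$, or $d^{\mathrm T}x>R$, stop and return $(x,\mu_j)$.
2. For each $k\in\{j-1,j,j+1\}$ with $k\ge0$, examine the candidates $x'$ at $(x,\mu_k)$ in turn. Append $x'$ to $S_k$ if $\|r(x',\mu_k)\|\le\eta$ and $x'$ is not close to any current member of $S_k$.
3. Mark the selected entry as processed.

Before it is tested, a candidate may be *rounded*. This means replacing it by a positive vector within $\operatorname{dist}\le\delta/10$ whose residual at $\mu_k$ differs by at most $\eta/2$ in norm.

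The proof below uses Browder's theorem [3] in the following form. *If $C\subset\mathbb R^n$ is nonempty, compact and convex, and $T:C\times[a,b]\to C$ is continuous, then $\{(x,\mu):T(x,\mu)=x\}$ has a connected subset that meets both $C\times\{a\}$ and $C\times\{b\}$.*

**Theorem 3.1.** *Under Assumption 3.1, Algorithm 3.1 returns a pair $(x,\mu)$ with $x>0$ and $\|r(x,\mu)\|\le\eta$ for which at least one of the following holds:*

(i) *$f(x)=0$, so that $x$ solves (1);*

(ii) *$\mu\le\varepsilon$, so that $y=f(x)+\mu d$ is positive and $x_iy_i\le2\varepsilon$ for all $i$;*

(iii) *$d^{\mathrm T}x>R$.*

*The number of stored points, and the number of evaluations of $f$ and $\nabla f$, is*

$$O\big((1+\tau)^2\Theta^4R^2\Lambda^2\big),\qquad\Lambda=\log\big(2n(1+\tau)\Theta G/\varepsilon\big), \tag{11}$$

*with an absolute implied constant. The number of further arithmetic operations is polynomial in $n$ and the bound (11).*

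**Proof.** *Step 1: the lists are short.* We have $\|r(e/d,\mu_0)\|\le\delta^2\le\eta$. So every $x\in S_j$ satisfies $\|r(x,\mu_j)\|\le\eta$. It also satisfies $d^{\mathrm T}x\le2R$, since candidates are generated only from points with $d^{\mathrm T}x\le R$. Assumption 3.1(a) then gives $d_ix_i(1+G/\mu_j)\ge\frac12$, whence $d_ix_i\ge\varepsilon/(6G)$. Therefore

$$0\le\Phi(x)-\sum_i\log d_i=\sum_i\big(d_ix_i-\log(d_ix_i)\big)\le2R+n\log(6G/\varepsilon).$$

No two members of $S_j$ are close, so by Lemma 3.1 their values of $\Phi$ differ by more than $\delta^2/10$. Hence $|S_j|=O(R\Lambda/\delta^2)$. Also $m=O(R\Lambda/\delta^2)$, and the product of these bounds is (11).

Processing a point takes one Jacobian, a bounded number of function values and linear systems, and comparisons with the stored points. This proves the operation counts.

*Step 2: the algorithm returns a pair.* Suppose instead that all entries are processed without a stop. Then $S_m$ is empty, and every stored point has $f(x)\ne0$ and $d^{\mathrm T}x\le R$. Let

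$$C=\{z:\ \varepsilon/(6G)\le d_iz_i\le2R\text{ for all }i\},\qquad F(z,\mu)=f(z)/\mu+d-e/z .$$

Let $T(z,\mu)$ be the Euclidean projection of $z-F(z,\mu)$ onto $C$. Browder's theorem on $[\mu_m,\mu_0]$ gives a connected set $\Gamma$ of fixed pairs that meets both end levels.

If $z_i$ is at its lower bound, then $F_i/d_i\le2G/\varepsilon+1-6G/\varepsilon<0$, which is impossible at a fixed point. So every $(z,\mu)\in\Gamma$ with $\max_id_iz_i<2R$ satisfies $r(z,\mu)=0$.

Let $I_j=[\mu_j(1+\theta)^{-1/2},\ \mu_j(1+\theta)^{1/2}]$. Call $(z,\mu)\in\Gamma$ *covered* if there are $j$ and $x\in S_j$ with $\mu\in I_j$ and $\operatorname{dist}(x,z)\le3\delta$. The lists are finite, so the covered pairs form a closed subset of $\Gamma$.

This subset is nonempty. Take $(z,\mu_0)\in\Gamma$. If $d_iz_i=2R$, then $F_i/d_i\ge\frac12-\delta^2>0$, which is again impossible at a fixed point. Hence $F(z,\mu_0)=0$, that is,

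$$1/(d_iz_i)=1+f_i(z)/(d_i\mu_0)\qquad\text{for all } i.$$

It follows that $\operatorname{dist}(e/d,z)\le2\delta^2$, so this pair is covered.

We now show that the subset is open in $\Gamma$. The identity

$$r(x,\nu)=(\mu/\nu)\,r(x,\mu)+(1-\mu/\nu)(Xd-e)$$

and the bound $\|Xd-e\|\le d^{\mathrm T}x+\sqrt n$ give

$$\|r(x,\nu)\|\le2\|r(x,\mu)\|+\delta^2\qquad\text{if } d^{\mathrm T}x\le2R\text{ and }|1-\mu/\nu|\le\theta . \tag{12}$$

Let a pair be covered by $x\in S_j$, and let $(z',\mu')\in\Gamma$ be sufficiently near that pair. Then $\operatorname{dist}(x,z')\le3.5\,\delta$, and $\mu'\in I_k$ for some $k$ with $|k-j|\le1$ and $0\le k\le m$. Thus $z'=x+Xh^*$ with $\|h^*\|\le4\delta$. In particular $d^{\mathrm T}z'<2R$, so $r(z',\mu')=0$. By (12),

$$\|r(z',\mu_k)\|\le\delta^2,\qquad\|r(x,\mu_k)\|\le2\eta+\delta^2\le\delta .$$

Lemma 3.3 provides a candidate at $(x,\mu_k)$ within distance $1.1\,\delta$ of $z'$ whose residual has norm at most $\eta/2$. After rounding, it is within $1.2\,\delta$ of $z'$ and passes the residual test. So $S_k$ contains this point or one close to it. Close points are at distance at most $1.1\,\delta$, and hence $(z',\mu')$ is covered.

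Since $\Gamma$ is connected, all of it is covered, including a pair with $\mu=\mu_m$. But $\mu_m$ lies in no $I_j$ with $j<m$. Hence $S_m\neq\emptyset$, a contradiction. □

Outcome (iii) is the finite counterpart of an exceptional family: an approximately exceptional point beyond a prescribed radius.

## 4. Solvability and complexity of the complementarity problem

We first give conditions that exclude outcome (iii).

**Lemma 4.1.** *Let $f$ satisfy (3). Let $u\ge0$, $f(u)\ge0$, $f(u)\neq0$ and $\gamma=u^{\mathrm T}f(u)$. Suppose that $d>0$ satisfies $\gamma d\le f(u)$ and $d_iu_i\le1$ for all $i$. Then*

$$\|r(x,\mu)\|\le1\quad\Longrightarrow\quad d^{\mathrm T}x\le3n(1+2\tau).$$

**Proof.** Write $f(x)=\mu(w/x-d)$ with $0\le w_i\le2$. Then

$$(x_i-u_i)f_i(x)=\mu\big(w_i-w_iu_i/x_i+d_iu_i-d_ix_i\big)\le\mu(3-d_ix_i).$$

Also $-(x_i-u_i)f_i(u)\le u_if_i(u)$. Hence $P(x,u)\le3n\mu+\gamma$.

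Suppose that $d^{\mathrm T}x>3n(1+2\tau)$. Summing the displayed inequality gives $f(x)^{\mathrm T}(u-x)>6\tau n\mu$. Moreover $f(u)^{\mathrm T}(x-u)>2\tau\gamma$. For $\gamma=0$ this holds because $x>0$ and $0\ne f(u)\ge0$, and for $\gamma>0$ because $f(u)^{\mathrm T}x\ge\gamma d^{\mathrm T}x$. The two numbers are positive and their sum exceeds $2\tau P(x,u)$. This contradicts Remark 2.1. □

An *$\varepsilon$-solution* of (1) is a pair $x,y\ge0$ with $\|y-f(x)\|_\infty\le\varepsilon$ and $x_iy_i\le\varepsilon$ for all $i$.

**Theorem 4.1.** *Let $f$ be continuously differentiable on $\mathbb R^n_+$ and satisfy (3). Let $\rho\ge1$. Suppose that some $u$ with $0\le u\le\rho e$ either satisfies $e/\rho\le f(u)\le\rho e$, or solves (1) with $f(u)\ne0$. Put $D=6n^2\rho^3(1+2\tau)$, let $B\ge1$ bound $\|f\|_\infty$ on $[0,D]^n$, and let $0<\varepsilon\le1$.*

*Given $\tau,\rho,B$ and the constant $\sigma$ or $H$ below, but not $u$, an $\varepsilon$-solution can be computed at the following cost in evaluations of $f,\nabla f$ and arithmetic operations.*

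(a) *Suppose that, for all $x>0$ and $\|h\|\le\frac12$,*

$$\big\|X\big(f(x+Xh)-f(x)-\nabla f(x)Xh\big)\big\|\le\sigma\|h\|\big(\|X\nabla f(x)Xh\|+\|Xf(x)\|\,\|h\|\big). \tag{13}$$

*Then the cost is polynomial in $n$, $\tau$, $\sigma$ and $\log(\rho B/\varepsilon)$.*

(b) *If $\nabla f$ is $H$-Lipschitz on $[0,D]^n$, the cost is polynomial in $n$, $\tau$, $\rho$, $H$, $\log B$ and $1/\varepsilon$.*

**Proof.** Run Algorithm 3.1 with accuracy $\varepsilon/2$ and

$$d=e/(n\rho^3),\qquad R=3n(1+2\tau),\qquad G=n\rho^3B .$$

Then $\Omega=[0,D]^n$ and Assumption 3.1(a) holds. At the points considered in Assumption 3.1(b),

$$\|Xf(x)\|=\mu\|r(x,\mu)+e-Xd\|\le3R\mu .$$

So in case (a) we may take $\Theta=1+3R\sigma$. In case (b) the left side of (7) is at most $HD^3\|h\|^2/2$, and $\mu\ge\varepsilon/4$. So we may take $\Theta=1+2HD^3/\varepsilon$.

Under either hypothesis on $u$, Lemma 4.1 applies and excludes outcome (iii). In outcome (i) take $y=0$, and in outcome (ii) take $y=f(x)+\mu d$. The costs follow from Theorem 3.1. □

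**Remark 4.1.** Every strictly feasible problem admits some $\rho$. Condition (13) is implied by the scaled Lipschitz condition of Zhu [21] with radius $\frac12$, in which the right side is $\sigma|h^{\mathrm T}X\nabla f(x)Xh|$. Under that condition $\Theta=1+\sigma$ suffices, and the number of evaluations is $O(n^2(1+\tau)^4(1+\sigma)^4\Lambda^2)$.

As noted in Ref. [20], Megiddo's example [14] shows that feasibility alone does not give a solution in the nonlinear case. In the linear case it does. This was known for row sufficient matrices [4] and for affine pseudo-monotone maps [6]. Test vectors of the form $tv+w$, which we use below, also occur in the characterization of sufficient matrices in Ref. [5].

**Theorem 4.2.** *Let $f(x)=Mx+q$ satisfy (3). If (1) is feasible, then it has a solution.*

**Proof.** Let $\bar x\ge0$ and $\bar y=f(\bar x)\ge0$, and suppose that there is no solution. Then $f$ has no zero in $\mathbb R^n_+$. Define the open cone

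$$V=\Big\{v:\ v^{\mathrm T}Mv+\tau\sum_i[v_i(Mv)_i]_+<0\Big\}.$$

We claim that

$$v^{\mathrm T}f(z)\ne0\qquad\text{for all } v\in V,\ z\ge0 . \tag{14}$$

Indeed, if $v^{\mathrm T}f(z)=0$, take positive $z^k\to z$ and project $v$ orthogonally onto $f(z^k)^\perp$. The projections tend to $v$ and lie outside $V$ by Lemma 2.1. Hence $v\notin V$.

*Step 1: a ray.* For each $t>0$, the variational inequality for $f$ on $[0,t]^n$ has a solution $x$. Each index then satisfies one of the conditions

$$x_i=0,\ f_i(x)\ge0;\qquad 0\le x_i\le t,\ f_i(x)=0;\qquad x_i=t,\ f_i(x)\le0 .$$

Each assignment of these conditions to the indices defines a polyhedron in $(x,t)$. On one of these polyhedra $t$ is unbounded above, so it contains a ray $x(t)=x^0+tv$ with $v\ge0$. Let $S=\operatorname{supp}v$, which contains all indices assigned the third condition. For all large $t$:

- if $i\in S$, then $f_i(x(t))\le0$;
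- if $i\notin S$, then $x_i^0\ge0$, $f_i(x(t))\ge0$ and $x_i^0f_i(x(t))=0$.

Since $x(t)$ is not a solution and $f(x(t))$ is affine in $t$, there is an $i\in S$ for which $f_i(x(t))$ stays below a negative constant for large $t$.

Put $w^0=x^0-\bar x$, so that $x(t)-\bar x=tv+w^0$. The products $(x_i(t)-\bar x_i)(f_i(x(t))-\bar y_i)$ are bounded above as $t\to\infty$, and one of them tends to $-\infty$. Hence $tv+w^0\in V$ for large $t$. Also $(tv+w^0)^{\mathrm T}f(x(t))<0$. By (14) and the connectedness of the orthant,

$$(tv+w^0)^{\mathrm T}f(z)<0\qquad\text{for all } z\ge0\text{ and all large }t. \tag{15}$$

*Step 2: signs.* Letting $t\to\infty$ in (15) gives $v^{\mathrm T}f(z)\le0$ on $\mathbb R^n_+$. So $M^{\mathrm T}v\le0$ and $q^{\mathrm T}v\le0$. Since $v,\bar y\ge0$, we also get $v^{\mathrm T}\bar y=0$. With $U=\operatorname{supp}M^{\mathrm T}v$, it follows that

$$\bar y_S=0,\qquad\bar x_U=0,\qquad q^{\mathrm T}v=0,\qquad(w^0)^{\mathrm T}\bar y<0,$$

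where the last inequality is (15) at $z=\bar x$.

By (14), $v\notin V$. Step 1 gives $(Mv)_S\le0$, so $(Mv)_S=0$. Outside $S$ we have $Mv\ge0$. Let $T=\operatorname{supp}Mv$. Then $T\cap S=\emptyset$ and $x^0_T=0$. Also $U\cap S=\emptyset$, because $v^{\mathrm T}M^{\mathrm T}v=0$. Therefore

$$0\ne(Mw^0)_S\le0,\qquad w^0_T\le0,\qquad w^0_U\ge0 .$$

Consider the convex set

$$W=\{w:\ (Mw)_S=(Mw^0)_S,\ w_T\le0\},$$

which contains $w^0$. Let $w\in W$. For large $t$, the products $(tv+w)_i\,(M(tv+w))_i$ are nonpositive on $S\cup T$ and constant elsewhere, and one of them tends to $-\infty$. Hence $tv+w\in V$ for large $t$. If $z_U=0$, then $v^{\mathrm T}f(z)=0$. So (14) yields

$$w^{\mathrm T}f(z)\ne0\qquad\text{for all } w\in W\text{ and all } z\ge0\text{ with } z_U=0 . \tag{16}$$

*Step 3: the contradiction.* Let $N=\{w:(Mw)_S=0,\ w_T=0\}$. Since $w^0+N\subset W$, (16) forces $f(z)\perp N$ for every $z$ as in (16). Thus $f(z)=M^{\mathrm T}\alpha+\alpha'$, with $\alpha$ supported in $S$ and $\alpha'$ supported in $T$. In particular, $f_S(z)$ lies in the range of $M_{SS}^{\mathrm T}$.

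Take $z=0$ and then the unit vectors with index $k\notin U$. It follows that each column $M_{Sk}$ with $k\notin U$ lies in the range of $M_{SS}^{\mathrm T}$. These include the columns of $M_{SS}$. By equality of ranks, $M_{SS}$ and $M_{SS}^{\mathrm T}$ have the same range. So every $M_{Sk}$ with $k\notin U$ is a combination of columns of $M_{SS}$.

Hence there is a vector $w^1$, supported in $S\cup U$, with $w^1_U=w^0_U$ and $(Mw^1)_S=(Mw^0)_S$. For $i\in T$, $w^1_i$ equals $w^0_i$ or $0$, so $w^1\in W$. Now

$$(w^1)^{\mathrm T}\bar y=(w^0_U)^{\mathrm T}\bar y_U\ge0>(w^0)^{\mathrm T}\bar y .$$

Some $w$ on the segment from $w^0$ to $w^1$ therefore has $w^{\mathrm T}f(\bar x)=0$. Since $\bar x_U=0$, this contradicts (16). □

**Theorem 4.3.** *There is a deterministic algorithm with the following property. Let $M,q$ be rational, of encoding length $L$, and let $f(x)=Mx+q$ satisfy (2) or (3) on $\mathbb R^n_+$ with constant $\tau$. Given only $M$ and $q$, the algorithm finds an exact solution of (1), or certifies infeasibility, in a number of bit operations polynomial in $L$ and $\tau$.*

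**Proof.** We use three standard facts about a rational system of linear inequalities of length $\ell$ [16, Chapters 10 and 13]. It can be solved, or certified infeasible, in polynomial time. If feasible, it has a solution bounded by $2^{p(\ell)}$, for a fixed polynomial $p$. It is feasible if some point violates each inequality by at most $2^{-p(\ell)}$.

First test whether (1) is feasible, and whether $f$ has a zero in $\mathbb R^n_+$. We are done unless (1) is feasible and there is no such zero. In that case Theorem 4.2 shows that, for some index set $I$, the system

$$z\ge0,\qquad f(z)\ge0,\qquad f_i(z)\le0\ \ (i\in I),\qquad z_i\le0\ \ (i\notin I) \tag{17}$$

is feasible. So (1) has a solution $u\le\rho e$ with $f(u)\ne0$, where $\rho=2^{\operatorname{poly}(L)}$ is known.

Assume for now that $\tau$ is a known integer. Run Algorithm 3.1 with

$$d=e/\rho,\qquad R=3n(1+2\tau),\qquad\Theta=1,\qquad G=\rho\big(1+\|q\|_\infty+2R\rho\|M\|_\infty\big).$$

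Choose $\varepsilon=2^{-\operatorname{poly}(L)}$ so that $\sqrt{2\varepsilon}$ is below the tolerance of every system of the form (17).

Outcome (i) cannot occur, and Lemma 4.1 excludes outcome (iii). So we obtain $x$ and $y$ as in outcome (ii). For $I=\{i:y_i\le x_i\}$, the point $x$ violates each inequality of (17) by at most $\sqrt{2\varepsilon}$. Hence (17) is feasible for this $I$, and solving it gives an exact solution of (1).

By (11), the number of stored points is $O(n^2(1+\tau)^4\Lambda^2)$, with $\Lambda$ polynomial in $L$ and $\log(2+\tau)$. The levels $\mu_j$ have length polynomial in $L$ and $\tau$, and each candidate is obtained by rational linear algebra.

All candidates satisfy $\varepsilon/(12G)\le d_ix_i\le2R$. Near that box, the Lipschitz constants of $\log x$ and $r(\cdot,\mu_k)$ have logarithms polynomial in $L$ and $\log(2+\tau)$. So rounding to one fixed grid $2^{-s}\mathbb Z^n$, with $s$ polynomial in these quantities, is an admissible rounding. All numbers then keep polynomial length.

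If $\tau$ is unknown, try $\tau'=1,2,4,\dots$. Abandon a trial if it breaks down, exceeds the time bound for $\tau'$, or does not end with a solution of (1). Condition (3) persists when $\tau$ is increased, so the procedure succeeds no later than the first trial with $\tau'\ge\tau$. □

It matters that the hypothesis is imposed only on the orthant, as in Ref. [6]. On the whole space it would force $M$ to be a $P_*$-matrix. The following example shows that on the orthant it does not.

**Example 4.1.** Let

$$M=\begin{pmatrix}2&1\\9&2\end{pmatrix},\qquad q=\begin{pmatrix}-55\\-11\end{pmatrix}.$$

We check (2) on $\mathbb R^2_+$ with $\tau=2$, for both orders of $x$ and $y$. Let $v=y-x$ and $p_i=v_i(Mv)_i$. If $v_1v_2\ge0$, then $p_1,p_2\ge0$ and (2) holds. Otherwise we may assume that $v=s(-1,t)$ with $s,t>0$, so that

$$p_1=s^2(2-t),\qquad p_2=s^2t(2t-9).$$

For $t\le\frac12$ we have $3p_1+p_2\ge0$, and for $t\ge5$ we have $p_1+3p_2\ge0$. Either inequality gives (2). For $\frac12<t<5$,

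$$f(y)^{\mathrm T}v=s\big[(9t-2)y_1+(2t-1)y_2+55-11t\big]>0,$$

so the conclusion of (2) is true in one order. Since $y_2\ge st$, we also have $f(y)^{\mathrm T}v+2p_1\ge s^2(2t^2-3t+4)>0$, so the premise is false in the other order.

Here $\det M=-5$, so no positive diagonal scaling of $M$ is a $P_0$-matrix. The map is not quasi-monotone, since (4) with $\tau=0$ fails at $x=(1,157)$, $v=(-3,1)$. For $d=(53,1)$, the pair $(e,1)$ lies on $E(\Phi)$, and the Newton matrix $I+M$ is singular there. Implicit differentiation shows that near this pair $E(\Phi)$ is a smooth curve with $\dot x=(-1,3)$, $\dot\mu=0$ and $\ddot\mu=-1/13$. The path thus turns back.

**Remark 4.2.** In every dimension $n\ge2$, an open set of strictly feasible data satisfies (3) with $\det M<0$. Let $v$ be a unit vector with nonzero entries of both signs. Let $Q$ be diagonal, with $Q_{ii}=2$ if $v_i>0$ and $Q_{ii}=1$ otherwise. Put $M_0=Q(I-vv^{\mathrm T})$ and $q_0=v$. Then $M_0^{\mathrm T}v>0$ and $q_0^{\mathrm T}v>0$. Also $\sum_i[w_i(M_0w)_i]_+>0$ unless $w$ is a multiple of $v$.

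For data near $(M_0,q_0)$ and unit vectors $w$ near $\pm v$, the function $w^{\mathrm T}f$ has constant sign on the orthant. For the other unit vectors, the $P_*$ inequality holds with a common $\tau$ by compactness. So (3) holds for all nearby data. These data are strictly feasible, because $M_0x>0$ for positive $x\perp v$. They include $M=Q(I-(1+t)vv^{\mathrm T})$ for small $t>0$, which has negative determinant.

## 5. Conclusions

- For a quasi-$P_*^M$-map and a separable strictly convex $\Phi$, the exceptional set projects injectively into the $(\mu,\Phi)$-plane. Every compact plane set can occur locally.
- Under Assumption 3.1, an area estimate in this plane gives an alternative theorem with an explicit operation count. The Newton matrix may be singular, and no parameter has to decrease.
- Strictly feasible nonlinear problems with given size and smoothness bounds can be solved at a cost polynomial in $n$, $\tau$ and $\log(1/\varepsilon)$ under (13), and polynomial in $n$, $\tau$ and $1/\varepsilon$ when the Jacobian is Lipschitz.
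- Feasible linear problems that are quasi-$P_*^M$ on the orthant are solvable. For rational data they can be solved exactly in time polynomial in the input length and $\tau$.
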